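# An Exact Reduction for the Hardness of Inference in Credal Trees and Polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Credal networks generalize Bayesian networks by letting each local distribution range over a set. Mauá, de Campos, Benavoli and Antonucci (2013) proved that inference under strong independence is NP-hard in trees whose variables have at most three values. Their reduction uses irrational parameters and needs a chain of error estimates. We give a proof in which every parameter is rational from the start and the relevant posterior probability has an exact closed form. Its maximum is 1/3 precisely on yes-instances. The same formula yields their companion theorem on polytrees, under both strong independence and epistemic irrelevance.

## 1 INTRODUCTION

A Bayesian network builds a joint distribution from conditional distributions attached to the nodes of an acyclic directed graph (Pearl, 1988). When these are only partly known, each can be replaced by a convex set of distributions, which gives a *credal network* (Cozman, 2000). Inference then means finding tight bounds on a posterior expectation.

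The bounds depend on how the graph is read. Under *strong independence*, the model consists of the Bayesian networks allowed by the local sets, together with their mixtures. Under *epistemic irrelevance*, one asks only that the distribution of each variable, given all its non-descendants, stay in the appropriate local set.

The cost of inference depends on this choice too. Polynomial time suffices for binary polytrees under strong independence (Fagiuoli and Zaffalon, 1998), and for all trees under epistemic irrelevance (de Cooman et al., 2010). Polytrees with large domains are NP-hard under strong independence (de Campos and Cozman, 2005). Mauá et al. (2013) showed that three values per variable already make trees hard under strong independence (their Theorem 2), and polytrees hard under both readings (their Theorem 3). The journal version (Mauá et al., 2014) states the tree result with a single ternary variable and shows that zero probabilities can be avoided.

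The 2013 proofs, like those of de Campos (2011) for MAP inference, start from the partition problem. That problem concerns sums, whereas a network multiplies probabilities. The input numbers are therefore placed in exponents, and the resulting irrational parameters must be rounded. In the tree there is a second source of error, because the leaves select a subset only up to a small $\epsilon$.

In this paper we remove both sources of error. We start from the *subset product* problem, which is already multiplicative and whose hardness takes a few lines to prove. We then give each branch of the tree a single probability interval, chosen so that its two endpoints encode membership in a subset *exactly*. Table 1 shows the effect on the proof. The only outside results needed for the two theorems are the NP-hardness of exact cover and Chebyshev's bound on the size of primes.

**Table 1: Steps in the Hardness Proof for Trees**

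| STEP | MAUÁ ET AL. (2013) | THIS PAPER |
|---|---|---|
| Passing from extrema to subsets | result of Antonucci and Zaffalon (2006) | immediate from the construction |
| Evaluating the posterior | formula with error terms in $\epsilon$ | exact formula |
| Separating yes from no | quantitative gap estimates | $u+1/u=2$ iff $u=1$ |
| Making parameters rational | computable numbers and a perturbation lemma | not needed |

Several ideas are borrowed. Both graphs come from Mauá et al. (2013), as do the use of two opposed root states with a neutral third, the objective $u+1/u$, and the averaging argument for vacuous roots. Their polytree in turn follows Mauá et al. (2012). The prime encoding for subset product is standard; Garey and Johnson (1979, problem SP14) credit the hardness result to Yao. Lerner and Parr (2001) applied subset product to hybrid networks, through logarithms that again need rounding. Ng et al. (2010) used the related product partition problem to show hardness in reliability design. Our contribution is the exact branch construction and its combination with a multiplicative source problem. We know of no earlier proof of either theorem that avoids approximation.

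## 2 CREDAL NETWORKS

A *credal set* is a closed convex set of probability mass functions (pmfs) on a finite domain. Local credal sets are polytopes, given by listing their extrema. The *vacuous* credal set contains all pmfs, so its extrema are the point masses. We write pmfs and likelihoods as vectors in square brackets, and $I(\cdot)$ for an indicator.

Take an acyclic directed graph, and let $\mathrm{pa}(v)$ and $\mathrm{nd}(v)$ be the parents and the non-descendants of a node $v$ (excluding $v$ itself). The graph is a *polytree* if it has no undirected cycle. A polytree in which no node has two parents is a *tree*. A *credal network* gives each node a finite-valued variable $X_v$ and, separately for each value $x_{\mathrm{pa}(v)}$, a local credal set $Q(X_v|x_{\mathrm{pa}(v)})$.

Choosing one extreme $q$ from every local set produces a *product pmf*

$$p(x)=\prod_v q(x_v|x_{\mathrm{pa}(v)}).$$

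The *strong extension* is the convex hull of the product pmfs. The *epistemic extension* is the set of all joint pmfs $p$ such that, for every node $v$,

$$p(X_v|x_{\mathrm{nd}(v)})\in Q(X_v|x_{\mathrm{pa}(v)})\quad\text{whenever } p(x_{\mathrm{nd}(v)})>0. \tag{1}$$

By the Markov property of Bayesian networks, every product pmf lies in both extensions.

Let $C$ be one of the extensions, $f$ a function of a query variable, and $e$ an assignment of values to some evidence variables. The *generalized Bayes rule* (GBR) of Walley (1991) returns the number $\mu$ with $\min_{p\in C}\mathbb E_p[(f-\mu)I(e)]=0$. In all our networks $p(e)>0$ throughout $C$, so

$$\mu=\min_{p\in C}\mathbb E_p[f\,|\,e]. \tag{2}$$

For the strong extension, it is enough to minimize over product pmfs. Indeed, the posterior of a mixture $p=\sum_k\lambda_kp_k$ is the mixture of the posteriors $p_k(\cdot|e)$ with weights $\lambda_kp_k(e)/p(e)$.

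**Example 1.** *Take the chain $X_0\to X_1\to Y_1$, with $X_0$ uniform on $\{1,2,3\}$ and the other variables Boolean. Let $q(X_1=1|x_0)$ be $1,0,1/2$ for $x_0=1,2,3$. Let $q(Y_1=1|X_1=0)=1/2$, and let $q(Y_1=1|X_1=1)$ range from $1/4$ to $1$. Given $Y_1=1$, the upper endpoint yields the posterior $[4/9,2/9,3/9]$ for $X_0$, and the lower endpoint yields $[2/9,4/9,3/9]$. Changing the endpoint swaps the first two entries and fixes the third. The reduction below is built on this symmetry.*

## 3 COMPLEXITY RESULTS

We treat trees first and polytrees second. Both reductions start from the same problem.

### 3.1 CREDAL TREES

An instance of *subset product* consists of positive integers $a_1,\dots,a_n,b$, written in binary. Put $N:=\{1,\dots,n\}$ and $a_S:=\prod_{i\in S}a_i$ for $S\subseteq N$. The question is whether $a_S=b$ for some $S$.

**Lemma 1.** *Subset product is NP-hard.*

*Proof.* In the NP-hard *exact cover* problem (Karp, 1972), we are given sets $E_1,\dots,E_n$ with union $\{1,\dots,m\}$, and ask whether some subfamily covers each element exactly once. Let $\pi_1,\dots,\pi_m$ be the first $m$ primes. Trial division finds them in polynomial time, since $\pi_m=O(m\log m)$ by Chebyshev's bound. Set $a_i:=\prod_{j\in E_i}\pi_j$ and $b:=\prod_{j=1}^m\pi_j$. The exponent of $\pi_j$ in $a_S$ counts the indices $i\in S$ with $j\in E_i$. Hence $a_S=b$ if and only if $S$ indexes an exact cover. □

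For $S\subseteq N$, define

$$h(S):=\frac{a_S}{b}+\frac{b}{a_S}=2+\frac{(a_S-b)^2}{a_S\,b}. \tag{3}$$

Thus $\min_S h(S)$ equals 2 on yes-instances and exceeds 2 on no-instances. We can now prove the main theorem.

**Theorem 1** (Mauá et al., 2013, Theorem 2). *Under strong independence, the GBR is NP-hard to compute in credal trees with rational parameters, even when the root is ternary and every other variable is Boolean.*

```
            X_0
        ↙    ↓    ↘
     X_1    X_2 ... X_n
      ↓      ↓       ↓
     Y_1    Y_2 ... Y_n
```

Figure 1: The Tree of Theorem 1

*Proof.* Given an instance of subset product, build the tree in Figure 1. Put $c_i:=(1+a_i)/2$ and $c:=\prod_{i\in N}c_i$. The root takes values $1,2,3$ and has the single pmf

$$q(X_0)\propto\Big[\frac1b,\ \frac{b}{a_N},\ \frac1c\Big]. \tag{4}$$

In branch $i$, let $q(X_i=1|x_0)$ be $1,0,1/2$ for $x_0=1,2,3$, respectively, and let

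$$q(Y_i=1|X_i=0)=\frac1{a_i},\qquad q(Y_i=1|X_i=1)=t_i,\quad\text{where }\ \frac1{a_i^2}\le t_i\le1 .$$

All the numbers specifying the network are rational and computable in polynomial time. The evidence $e$ is $Y_1=\dots=Y_n=1$.

The only imprecise parameters are the $t_i$. So the product pmfs are exactly the pmfs $p_S$, for $S\subseteq N$, obtained by taking $t_i=1$ for $i\in S$ and $t_i=a_i^{-2}$ for $i\notin S$. Summing out $X_i$ gives the likelihood of branch $i$:

$$p_S(Y_i=1|X_0)=\Big[t_i,\ \frac1{a_i},\ \frac{t_i+1/a_i}{2}\Big]=\begin{cases}a_i^{-1}\,[a_i,\ 1,\ c_i], & i\in S,\\[2pt] a_i^{-2}\,[1,\ a_i,\ c_i], & i\notin S.\end{cases} \tag{5}$$

Under $p_S$ the branches are independent given $X_0$. Hence $p_S(e|X_0)$ is a positive multiple of $[a_S,\ a_N/a_S,\ c]$, and in particular $p_S(e)>0$. Multiplying entrywise by (4), we obtain

$$p_S(X_0|e)\propto\Big[\frac{a_S}{b},\ \frac{b}{a_S},\ 1\Big],\qquad\text{so}\qquad p_S(X_0=3|e)=\frac1{1+h(S)} .$$

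For $f=-I(X_0=3)$, the GBR therefore returns $\mu=-1/(1+\min_S h(S))$. By (3), $\mu\le-1/3$ if and only if some $S$ has $a_S=b$. The theorem follows from Lemma 1. □

Unless P = NP, the root cannot also be made Boolean, because of the algorithm of Fagiuoli and Zaffalon (1998).

The proof uses the branch likelihoods (5) only up to positive factors. This lets us recover, still exactly, the strengthening for trees obtained by Mauá et al. (2014).

**Corollary 1.** *Theorem 1 holds even if every pmf in every local credal set is strictly positive.*

*Proof.* Keep the root pmf and put $r_i:=2a_i+1$. Let $\theta:=q(X_i=1|x_0)$ be $1-\frac1{2a_i},\ \frac1{2a_i},\ \frac12$ for $x_0=1,2,3$. Take $q(Y_i=1|X_i=0)=r_i^{-2}$ and $r_i^{-3}\le t_i\le r_i^{-1}$. All these numbers lie strictly between 0 and 1.

The likelihood of $Y_i=1$ is $r_i^{-2}(1+2a_i\theta)$ at the upper endpoint and $r_i^{-3}(1+2a_i(1-\theta))$ at the lower one. As vectors indexed by $x_0$, these are $2r_i^{-2}[a_i,1,c_i]$ and $2r_i^{-3}[1,a_i,c_i]$. They are proportional to the vectors in (5), so the posteriors are unchanged. □

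The hardness does not depend on large numbers either.

**Corollary 2.** *Theorem 1 holds even if all numerators and denominators are written in unary.*

*Proof.* Exact cover remains NP-hard when every $E_i$ has three elements (Garey and Johnson, 1979, problem SP2). Lemma 1 then gives $a_i\le\pi_m^3$, so only the root pmf involves integers that are not polynomially bounded. That pmf is proportional to the entrywise product of the $n+m$ vectors

$$[1,\ 1/a_i,\ 1/c_i]\quad(i\in N),\qquad[1/\pi_j^{2},\ 1,\ 1/\pi_j]\quad(1\le j\le m),$$

whose entries lie in $(0,1]$. Make the root uniform. For each vector, add a Boolean child of the root, observed to be 1, with that vector as its likelihood. The posteriors are again unchanged. □

### 3.2 POLYTREES

When a node may have two parents, a constant multiple of $h$ can be obtained as a marginal probability. No evidence is needed, and one computation covers both extensions.

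**Theorem 2** (Mauá et al., 2013, Theorem 3). *Under either strong independence or epistemic irrelevance, the GBR is NP-hard to compute in credal polytrees with rational parameters, at most three values per variable, and no evidence.*

```
           D_1     D_2           D_n
            ↓       ↓             ↓
   Z_0  →  Z_1  →  Z_2  → ... →  Z_n
```

Figure 2: The Polytree of Theorem 2

*Proof.* Given an instance of subset product, build the polytree in Figure 2. The $D_i$ are Boolean and vacuous. The $Z_i$ take values in $\{0,1,*\}$ and have the following singleton local sets. The chain starts according to

$$q(Z_0=0)=\frac{a_N}{a_N+b^2},\qquad q(Z_0=1)=\frac{b^2}{a_N+b^2}.$$

If $Z_{i-1}\ne D_i$, then $Z_i=Z_{i-1}$; in particular, $*$ is absorbing. If $Z_{i-1}=D_i$, then $Z_i=Z_{i-1}$ with probability $1/a_i$, and $Z_i=*$ otherwise. These parameters are rational and computable in polynomial time. The query is $f=I(Z_n\neq *)$.

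Let $p$ belong to the epistemic extension, and let $d$ be a value of $(D_1,\dots,D_n)$ with $p(d)>0$. The non-descendants of $Z_i$ are $D_1,\dots,D_n$ and $Z_0,\dots,Z_{i-1}$. So (1) and the chain rule give

$$p(z_0,\dots,z_n|d)=q(z_0)\prod_{i\in N}q(z_i|z_{i-1},d_i).$$

Put $S:=\{i:d_i=1\}$. The chain avoids $*$ with probability $1/a_S$ if it starts at 1, and with probability $a_S/a_N$ if it starts at 0. Hence

$$p(Z_n\ne *\,|\,d)=\frac{a_S+b^2/a_S}{a_N+b^2}=\kappa\,h(S),\qquad\text{where }\kappa:=\frac{b}{a_N+b^2}.$$

Averaging over $d$ shows that $\mathbb E_p[f]\ge\kappa\min_S h(S)$. This bound holds in particular for product pmfs, and so by linearity on the whole strong extension. It is attained by the product pmf that fixes $(D_1,\dots,D_n)$ at the indicator vector of a minimizing set, and this pmf lies in both extensions.

Thus $\mu=\kappa\min_S h(S)$ under either reading. By (3), $\mu\le2\kappa$ if and only if some $S$ has $a_S=b$, and Lemma 1 completes the proof. □

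## 4 CONCLUSION

We have reproved the hardness theorems of Mauá et al. (2013) for ternary trees and polytrees by exact reductions. In both networks the extrema encode subsets, and the queried probability is an explicit function of $a_S/b+b/a_S$. Correctness then follows from identity (3), with no rounding or gap estimates. For trees, small changes to the same construction give hardness with strictly positive probabilities, or with numbers written in unary.
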